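# Characterizing the Parallel Repetition Rate of Local Simultaneous State Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local simultaneous state discrimination, $r$ separated players each hold part of a quantum state that encodes a secret, and they win only if all of them guess it. The rate at which their winning probability decays under parallel repetition was known for one family of two-player games with classical inputs. We give a single-letter formula for this rate for *every game, with any number of players and arbitrary quantum inputs*. The rate is the same for local, entangled and no-signalling players. Even in a single game, nonlocal resources gain a factor of at most $4r^2$, in any dimension. We also show that a game of local value $\omega$, repeated $n$ times, is won with probability at most $\omega^{n/r}$, and that this exponent is optimal. Our approach treats the players as one classifier facing a test-time attacker, and extends conflict hypergraph packings and their Caro–Wei rounding to measurements.

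## 1 Introduction

How well separated parties can recover the same secret is a basic question behind uncloneable encryption and monogamy-of-entanglement games [7, 25]. Majenz et al. [21] isolated it as *local simultaneous state discrimination* (LSSD). Research on LSSD has followed two directions. The first compares resources. Majenz et al. showed that entanglement and no-signalling correlations can help when the inputs are classical, and asked how the winning probabilities compare for quantum inputs. The second concerns parallel repetition. Escolà-Farràs et al. [13] found the decay rate when a uniform secret reaches two players through independent copies of one classical channel. To our knowledge, the rate has remained open for general classical games, for more players, and for quantum inputs.

We address both directions with an idea from adversarial machine learning. Dai et al. [10] describe robust multi-class classification by a *conflict hypergraph*. Hard classifiers are its independent sets, soft classifiers are its fractional packings, and a weighted Caro–Wei procedure rounds the latter to the former. For classical LSSD, local strategies turn out to be hard classifiers, while no-signalling strategies yield soft ones. Our **first contribution** is *an extension of this packing and rounding argument to quantum inputs*. The obstacle is that the tests used in rounding disturb the state. We cancel the disturbance on average with shared random phases. It follows that nonlocal resources gain at most a factor $4r^2$.

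The soft problem is convex, which makes repeated games tractable. Our **second contribution** is *an exact single-letter formula for the parallel repetition rate of every LSSD game*. Our **final contribution** is *a tight bound on this rate in terms of the value of one game*, along with explicit rates for several families (see Table 1).

In §2 we relate classical games to conflict hypergraphs. The main theorems are in §3, examples are in §4, and §5 covers related work and limitations. Appendix A contains the proofs, and Appendix B states the standard results they use.

## 2 Characterizing Winning Probabilities

### 2.1 Problem formulation

**Notation.** Player $j\in[r]$ has a Hilbert space $\mathcal H_j$ of dimension at most $d<\infty$. We identify an operator on $\mathcal H_j$ with its extension by the identity to $\mathcal H=\bigotimes_j\mathcal H_j$. Let $\Lambda$ be the set of probability vectors on $[r]$. For $\lambda\in\Lambda$ and a tuple $A=(A_1,\dots,A_r)$ of positive semidefinite operators, write
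$$A^\lambda=A_1^{\lambda_1}\otimes\dots\otimes A_r^{\lambda_r},\qquad A_j^0=I.$$
We define $A^{-\lambda/2}$ in the same way. Schatten norms are written $\|\cdot\|_p$, and logarithms are natural.

**The discrimination game.** A game is a family $\rho=(\rho_y)_{y\in[K]}$ of positive semidefinite operators on $\mathcal H$ with $\sum_y\operatorname{tr}\rho_y=1$. The secret is $y$ with probability $\operatorname{tr}\rho_y$, and the players then receive the state proportional to $\rho_y$. A strategy is a measurement (POVM) $(E_{y_1,\dots,y_r})$ on $\mathcal H$, where $y_j$ is the answer of player $j$. It wins with probability $\sum_y\operatorname{tr}[\rho_yE_{y,\dots,y}]$.

The product game $\rho\otimes\rho'$ has operators $\rho_y\otimes\rho'_{y'}$. Each player may measure their two systems jointly and must guess both secrets.

**Classes of strategies.** A *local* strategy is a tensor product of POVMs. By linearity, shared randomness does not improve on these. An *entangled* strategy may also use an arbitrary shared ancillary state. In a *no-signalling* strategy, the marginal POVM of every set of players acts only on that set's systems. The optimal values satisfy
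$$\omega_{\rm loc}(\rho)\le\omega_{\rm ent}(\rho)\le\omega_{\rm ns}(\rho).$$

### 2.2 Linear program for classical inputs

A game is *classical* if all $\rho_y$ are diagonal in a product of local bases. It is then a distribution $P$ on tuples $v=(y,x_1,\dots,x_r)$.

Regard $v$ as an example with label $y$ and adversarial neighborhood $N(v)=\{(j,x_j):j\in[r]\}$. A deterministic strategy labels the pairs $(j,x)$. It wins on $v$ exactly when it is correct on all of $N(v)$. In effect, the attacker chooses which player is questioned.

Following [10], the conflict hypergraph has the support of $P$ as its vertex set. A set of vertices is a hyperedge if their labels are distinct and their neighborhoods share a point. Let $B$ be its incidence matrix, let $p$ be the vector of probabilities, and set
$$\mathrm{LP}(P)=\max\{p^Tq: q\ge0,\ Bq\le\mathbf 1\}.$$

**Lemma 1 (Classical games).** *The value $\omega_{\rm loc}(P)$ is the largest probability of an independent set in the graph of size-two hyperedges, and*
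$$\omega_{\rm ns}(P)\le \mathrm{LP}(P)\le r\,\omega_{\rm loc}(P).$$
*If $r=2$, then $\omega_{\rm ns}(P)=\mathrm{LP}(P)$. If $K=2$, then $\omega_{\rm loc}(P)=\omega_{\rm ns}(P)$ for every $r$.*

The factor $r$ comes from a known rounding [1, 19]. The Caro–Wei procedure of [10] keeps a vertex if it is drawn before all its neighbors. Here, vertices with the same label are drawn together.

**A three-label example.** Let $(y,x_1,x_2)$ be uniform on
$$(0,1,0),\quad(1,0,0),\quad(2,0,1),\quad(0,1,1),\quad(1,1,0).$$
The conflicts form a five-cycle in this order. Lemma 1 gives $\omega_{\rm loc}=2/5$ and $\omega_{\rm ns}=1/2$, recovering the separation in [21].

| Quantity | Result | Method | Location |
|---|---|---|---|
| Nonlocal advantage | $\omega_{\rm ns}\le4r^2\omega_{\rm loc}$ | Quantum Caro–Wei rounding | §3.2 |
| Repetition rate | Exactly $\gamma(\rho)$ | Multiplicative dual and rounding | §3.3, §3.4 |
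| Rate versus value | $\gamma\le\omega_{\rm loc}^{1/r}$, tight | Interpolation | §3.5, §4.1 |

*Table 1: Results for arbitrary quantum inputs.*

## 3 Bounding Winning Probabilities with Quantum Inputs

### 3.1 Upper bounds via soft strategies

A soft classifier is scored by the smallest probability it gives the correct label over a neighborhood. The same score makes sense for measurements, because operators of different players commute.

**Definition 1.** A *soft strategy* $M$ consists of one POVM $(M_{j,y})_y$ on each $\mathcal H_j$. Write $M_y=(M_{1,y},\dots,M_{r,y})$, and let $W_y=\min_jM_{j,y}$, with the minimum taken in a joint eigenbasis. Set
$$S(\rho,M)=\sum_y\operatorname{tr}[\rho_yW_y],\qquad F_\lambda(\rho,M)=\sum_y\operatorname{tr}[\rho_yM_y^\lambda].$$

**Lemma 2 (Feasible winning operators).** *Let $E$ be a no-signalling strategy with one-player marginals $M$. For all $y$ and all $\lambda\in\Lambda$,*
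$$E_{y,\dots,y}\preceq rW_y\qquad\text{and}\qquad E_{y,\dots,y}\preceq M_y^\lambda .$$

### 3.2 Lower bounds via quantum Caro–Wei rounding

In the classical rounding, the players read a shared sequence of labels $y$ and thresholds $s$. Each answers with the first label whose probability exceeds its threshold. The quantum analogue is to measure the projectors $\mathbf 1[M_{j,y}>s]$ in sequence.

A failed test now changes the state. An additive bound on this disturbance does not suffice, since $S(\rho,M)$ may be exponentially small. We therefore mix the tests with phase rotations about the same projectors. The phases are chosen so that the operator describing "nobody has answered" averages to a multiple of the identity.

**Lemma 3 (Quantum Caro–Wei bound).** *For every soft strategy $M$, we have $\omega_{\rm loc}(\rho)\ge S(\rho,M)/(4r)$.*

Lemmas 2 and 3 immediately give our first result.

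**Theorem 1 (Bounded nonlocal advantage).** *Every $r$-player game satisfies $\omega_{\rm ns}(\rho)\le4r^2\,\omega_{\rm loc}(\rho)$.*

### 3.3 Upper bounds on repeated games via a multiplicative dual

The dual of the packing program places weight on the attacker's points, which here are the players' inputs. For quantum inputs, these weights become a state $\sigma_j$ for each player and a vector $\lambda$ that divides the weight among players.

**Definition 2.** For $R\succeq0$ on $\mathcal H$, let $\nu_\lambda(R)=\max_\tau\operatorname{tr}[R\,\tau^\lambda]$, where $\tau_j$ ranges over states on $\mathcal H_j$. Define
$$G_\lambda(\rho)=\inf_\sigma\max_y\ \nu_\lambda\big(\sigma^{-\lambda/2}\rho_y\,\sigma^{-\lambda/2}\big),\qquad \gamma(\rho)=\inf_{\lambda\in\Lambda}G_\lambda(\rho),$$
where $\sigma_j$ ranges over positive definite states on $\mathcal H_j$.

These quantities involve only one copy of the game. We also use $F_\lambda$ and $G_\lambda$ for unnormalized families $\rho$.

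**Lemma 4 (Weak duality and products).** *For all $\lambda$ and $M$,*
$$F_\lambda(\rho,M)\le G_\lambda(\rho)\qquad\text{and}\qquad G_\lambda(\rho\otimes\rho')\le G_\lambda(\rho)\,G_\lambda(\rho').$$

### 3.4 Matching lower bounds on repeated games

An optimal dual solution splits into pieces indexed by the secret. This plays the role of complementary slackness.

**Lemma 5 (Splitting an optimal dual).** *Fix $\lambda$, and suppose every $\rho_y$ is positive definite. There are a distribution $Q$ on $[K]$ and states $\tau_{j,y}$ such that each $\sigma_j=\sum_yQ(y)\tau_{j,y}$ is positive definite and*
$$\sum_yQ(y)\operatorname{tr}\big[\rho_y\,\sigma^{-\lambda/2}\tau_y^\lambda\,\sigma^{-\lambda/2}\big]\ge G_\lambda(\rho).$$

The pieces define a soft strategy for the repeated game.

**Lemma 6 (Asymptotic strong duality).** *For all $\rho$, $\lambda$ and $n$,*
$$\max_MF_\lambda(\rho^{\otimes n},M)\ge(n+1)^{-d}\,G_\lambda(\rho)^n.$$

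A minimax argument then gives one soft strategy that works for all $\lambda$. Repeating it and rounding with Lemma 3 yields our main result.

**Theorem 2 (Parallel repetition rate).** *For every game and every $n$, we have $\omega_{\rm ns}(\rho^{\otimes n})\le\gamma(\rho)^n$. Moreover,*
$$\lim_{n\to\infty}\omega_{\rm loc}(\rho^{\otimes n})^{1/n}=\lim_{n\to\infty}\omega_{\rm ent}(\rho^{\otimes n})^{1/n}=\lim_{n\to\infty}\omega_{\rm ns}(\rho^{\otimes n})^{1/n}=\gamma(\rho).$$

### 3.5 Relationship between the rate and the value of one game

A single player's guessing probability is multiplicative [20]. With a union bound over players, this gives $\gamma\le1-(1-\omega_{\rm loc})/r$. That bound stays above $1-1/r$ however hard the game is. The next result gives the optimal dependence.

**Theorem 3 (Tight parallel repetition bound).** *For any $r$-player games $\rho^{(1)},\dots,\rho^{(n)}$,*
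$$\omega_{\rm ns}\big(\rho^{(1)}\otimes\dots\otimes\rho^{(n)}\big)\le\prod_{i=1}^n\omega_{\rm loc}\big(\rho^{(i)}\big)^{1/r}.$$
*In particular, $\gamma\le\omega_{\rm loc}^{1/r}$. For all $r$ and $K$, equality holds for some game with $\omega_{\rm loc}=1/K$.*

## 4 Explicit Rates

### 4.1 Rates for classical inputs

**Corollary 1.** *For every classical game $P$,*
$$-\log\gamma(P)=\min_{P'}\Big[D(P'\|P)+\max_jH_{P'}(Y\mid X_j)\Big],$$
*where $P'$ ranges over distributions on the support of $P$.*

**The equality case of Theorem 3.** Let $Y$ be uniform on $[K]$. One uniformly chosen player receives an erasure symbol, and the others receive $Y$. The erased player must guess blindly, and a common constant answer is optimal, so $\omega_{\rm loc}=1/K$. Since $H_P(Y\mid X_j)=\frac1r\log K$, the choice $P'=P$ gives $\gamma\ge K^{-1/r}$.

*Takeaway:* Over many repetitions, the players pay for the largest of their uncertainties, rather than the sum.

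### 4.2 Rates for independent copies of a quantum state

For $\alpha>1$, the sandwiched Rényi divergence is
$$\widetilde D_\alpha(\varphi\|\sigma)=\tfrac{\alpha}{\alpha-1}\log\big\|\sigma^{\frac{1-\alpha}{2\alpha}}\varphi\,\sigma^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha .$$

**Corollary 2.** *If $r\ge2$ and $\rho_y=\frac1K\varphi_y^{\otimes r}$ for states $\varphi_y$, then*
$$\gamma(\rho)=\frac1K\exp\Big(\inf_\sigma\max_y\widetilde D_{r/(r-1)}(\varphi_y\|\sigma)\Big).$$

For example, take $r=K=2$ and the pure states $\sqrt a\,|0\rangle\pm\sqrt{1-a}\,|1\rangle$. By convexity and symmetry, we may take $\sigma=\operatorname{diag}(s,1-s)$. Hence
$$\gamma=\frac12\inf_{0<s<1}\Big(\frac a{\sqrt s}+\frac{1-a}{\sqrt{1-s}}\Big)^2=\frac12\big(a^{2/3}+(1-a)^{2/3}\big)^3 .$$
For states with overlap $1/\sqrt2$, this is about $0.817$. Applying the Helstrom measurement to each qubit achieves only $\cos^4(\pi/8)\approx0.729$ per game.

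*Takeaway:* Simultaneous guessing by $r$ players is governed exactly by the sandwiched Rényi radius of order $r/(r-1)$.

## 5 Discussion and Related Work

**Related work.** The closest works are [13, 21]. Corollary 1 contains the rate found in [13] as a special case. The case $K=2$ of Lemma 1 also proves their numerical finding that no-signalling does not help three players with binary values.

Our starting point is the framework of Dai et al. [10]. Feige et al. [15] gave an earlier hypergraph description of robust multi-class inference. The classical rounding is that of Kleinberg and Tardos [19], also known as correlated sampling [18], and the factor $r$ appears for auctions in [1]. Raz [24] and Barak et al. [4] used correlated sampling to play repeated games. The relaxations in [4, 12] are classical precedents for $F_\lambda$. Barman and Fawzi [5] bounded the no-signalling advantage in channel coding by rounding a linear program.

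Several quantum tools are also borrowed. Sequential projective decoding appears in [16] and pinching in [17]. For two players, multiplicativity of $\nu_\lambda$ follows from [11]. Proving additivity through stationarity is a known method [8]. Lemma 5 resembles the fixed-point description of divergence centers in [23], and the interpolation behind Theorem 3 is in the style of [6, 26]. We know of no precedent for the phase cancellation in Lemma 3.

**Discussion and limitations.** The repetition rate and the exponent in Theorem 3 are exact, but we do not claim that the constant $4r^2$ is optimal. We also do not determine the subexponential factor in $\omega_{\rm loc}(\rho^{\otimes n})$. Finally, the referee fixes the states in LSSD. In cloning and monogamy games, an adversary prepares the state and may correlate it across repetitions, and Theorems 2 and 3 do not cover that optimization.

## A Proofs

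Labels (B1)–(B7) refer to Appendix B.

**Proof of Lemma 1.** Some optimal local strategy is deterministic. The vertices on which it wins are pairwise free of conflict. Conversely, an independent set prescribes at most one answer at each $(j,x)$, so one strategy wins on all of it.

A no-signalling strategy gives an answer distribution $h(j,x)$ for each player and input. It wins on $v=(y,x_1,\dots,x_r)$ with probability at most $q_v=\min_jh(j,x_j)_y$. The vertices of a hyperedge have distinct labels and share some $(j,x)$, so $Bq\le\mathbf 1$. Hence $\omega_{\rm ns}\le\mathrm{LP}$.

Now let $q$ be feasible. For each $(j,x)$ and each label, choose a vertex with that label and with $x_j=x$ that maximizes $q_v$, if there is one. The chosen vertices form a hyperedge. So there are distributions $h(j,x)$ with $\min_jh(j,x_j)_y\ge q_v$ for all $v$.

The players share independent uniform draws $(y',s)\in[K]\times[0,1]$. Player $j$ accepts the first draw with $s<h(j,x_j)_{y'}$ and answers $y'$. On $v$, consider the first draw that anyone accepts. It has label $y$ and is accepted by everyone with probability
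$$\frac{\min_jh(j,x_j)_y}{\sum_{y'}\max_jh(j,x_j)_{y'}}\ge\frac{q_v}r .$$
Thus $\mathrm{LP}\le r\,\omega_{\rm loc}$.

If $r=2$, answering from a maximal coupling of $h(1,x_1)$ and $h(2,x_2)$ is no-signalling and wins on $v$ with probability at least $q_v$. If $K=2$, the conflict graph is bipartite and its packing polytope is integral, so $\mathrm{LP}=\omega_{\rm loc}$. ∎

**Proof of Lemma 2.** Put $T=E_{y,\dots,y}$, so that $0\preceq T\preceq M_{j,y}$ for every $j$. Inversion reverses the order on positive definite operators. For $\varepsilon>0$, this gives $(T+\varepsilon I)^{-1}\succeq(M_{j,y}+\varepsilon I)^{-1}$. Averaging over $j$ and inverting again,
$$T\preceq\Big(\sum_j\lambda_j(M_{j,y}+\varepsilon I)^{-1}\Big)^{-1}.$$
The operators on the right commute, so scalar inequalities apply to them. A weighted harmonic mean is at most the corresponding geometric mean. With uniform weights, it is also at most $r$ times the minimum. Let $\varepsilon\to0$. ∎

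**Proof of Lemma 3.** *Step 1: the phases.* Let $m=r+1$, and let $\theta_l=(2l-1)\pi/m$ for $l\in[m]$. Define a random complex number $w$ by
$$\Pr[w=0]=a,\qquad\Pr[w=e^{i\theta_l}]=\frac am\cot^2(\theta_l/2),$$
where $a>0$ is the normalizing constant. With $0^0=1$, we claim that
$$\mathbb E\,w^k=1-2ak\qquad(0\le k\le r).\tag{1}$$
The case $k=0$ is trivial. For $1\le k\le r$, the identity $\cot^2(\theta/2)=\frac2{1-\cos\theta}-1$ gives
$$\cot^2(\theta/2)\,(1-\cos k\theta)=2\Big|\sum_{u=0}^{k-1}e^{iu\theta}\Big|^2-(1-\cos k\theta).$$
The right side is a trigonometric polynomial of degree less than $m$ with constant term $2k-1$. Its average over the $\theta_l$ is therefore $2k-1$. The law of $w$ is invariant under conjugation, so $\mathbb E(1-w^k)=a+a(2k-1)$. This proves (1).

Put $b=2ar/K$. Since $|1-2ar|=|\mathbb E\,w^r|\le1-a$, we have $0<b<2$.

*Step 2: the strategy.* Let $\Pi_j(y,s)=\mathbf 1[M_{j,y}>s]$. Then
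$$\int_0^1\Pi_j(y,s)\,ds=M_{j,y},\qquad\int_0^1\bigotimes_j\Pi_j(y,s)\,ds=W_y.\tag{2}$$
In each round, shared randomness supplies a fresh independent triple $(y,s,w)$, with $y$ and $s$ uniform. Every player who has not yet answered acts as follows.

- If $w=0$, player $j$ measures $\{\Pi_j(y,s),\,I-\Pi_j(y,s)\}$ and answers $y$ on the first outcome.
- If $|w|=1$, player $j$ applies the unitary $I+(w-1)\Pi_j(y,s)$.

While all players are active, the Kraus operator for a round in which nobody answers is, in both cases,
$$L=\bigotimes_j\big(I+(w-1)\Pi_j(y,s)\big).$$
On a joint eigenspace where exactly $k$ of the projectors equal one, $L$ acts as $w^k$. By (1), $\mathbb E_wL=I-2a\sum_j\Pi_j(y,s)$. By (2), $\mathbb E_{y,s}\Pi_j(y,s)=I/K$. Therefore
$$\mathbb E\,L=(1-b)I.$$

*Step 3: the winning probability.* Let $L_1,L_2,\dots$ be the independent operators of successive rounds. Consider the event that the secret is $y$, nobody answers in the first $t$ rounds, and everybody answers $y$ in round $t+1$. By (2), its probability is the left side of
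$$\frac aK\,\mathbb E\big\|W_y^{1/2}L_t\cdots L_1\rho_y^{1/2}\big\|_2^2\ \ge\ \frac aK(1-b)^{2t}\operatorname{tr}[\rho_yW_y].$$
The inequality is Jensen's, together with $\mathbb E[L_t\cdots L_1]=(1-b)^tI$.

These events are disjoint. Stopping after finitely many rounds, with arbitrary remaining answers, gives a local strategy with shared randomness. Letting the number of rounds grow, we obtain
$$\omega_{\rm loc}(\rho)\ge\frac{a/K}{2b-b^2}\,S(\rho,M)\ge\frac{S(\rho,M)}{4r}.\qquad∎$$

**Proof of Lemma 4.** *Weak duality.* Fix $\sigma$, and put
$$R_y=\sigma^{-\lambda/2}\rho_y\sigma^{-\lambda/2},\qquad Z_{j,y}=\sigma_j^{\lambda_j/2}M_{j,y}^{\lambda_j}\sigma_j^{\lambda_j/2}.$$
If $\lambda_j>0$, then $Z_{j,y}=c\,\tau_j^{\lambda_j}$ for some state $\tau_j$, where $c=\|Z_{j,y}\|_{1/\lambda_j}$. By (B2), $c\le(\operatorname{tr}\sigma_jM_{j,y})^{\lambda_j}$. If $\lambda_j=0$, then $Z_{j,y}=I$. Hence
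$$\operatorname{tr}[\rho_yM_y^\lambda]=\operatorname{tr}\Big[R_y\bigotimes_jZ_{j,y}\Big]\le\nu_\lambda(R_y)\prod_j(\operatorname{tr}\sigma_jM_{j,y})^{\lambda_j}\le\nu_\lambda(R_y)\sum_j\lambda_j\operatorname{tr}\sigma_jM_{j,y}.$$
Summing over $y$ gives $F_\lambda(\rho,M)\le\max_y\nu_\lambda(R_y)$. Now take the infimum over $\sigma$.

*Products.* By choosing the states $\sigma_j\otimes\sigma'_j$, it suffices to prove that $\nu_\lambda(R\otimes R')=\nu_\lambda(R)\nu_\lambda(R')$. Trace out the players with $\lambda_j=0$. If one player remains, $\nu_\lambda$ is the operator norm and the claim holds. Otherwise $0<\lambda_j<1$ for all $j$, and by continuity we may assume $R,R'\succ0$.

Let $\tau$ attain $\nu_\lambda(R)$. With the other states fixed, the objective is $\operatorname{tr}[R_j\tau_j^{\lambda_j}]$, where
$$R_j=\operatorname{tr}_{[r]\setminus\{j\}}\Big[R\bigotimes_{i\ne j}\tau_i^{\lambda_i}\Big]\succ0.$$
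By (B1), the unique maximizing state is proportional to $R_j^{1/(1-\lambda_j)}$. So $\tau_j$ is this state, and it is positive definite. The same holds for a maximizer $\tau'$ for $R'$.

At the tuple $(\tau_j\otimes\tau'_j)_j$, the corresponding operator for $R\otimes R'$ is $R_j\otimes R'_j$. By (B1) again, this tuple is optimal in each variable separately. The objective is differentiable there. Its derivative toward any feasible tuple is thus a sum of nonpositive terms, one for each variable. The objective is concave by (B3), so the tuple is a global maximizer. Its value is $\nu_\lambda(R)\nu_\lambda(R')$. ∎

**Proof of Lemma 5.** For a player with $\lambda_j=0$, take every $\tau_{j,y}$ maximally mixed and trace the player out. So assume all $\lambda_j>0$.

*Step 1: an optimal dual exists.* Let $g(\sigma)=\max_y\nu_\lambda(\sigma^{-\lambda/2}\rho_y\sigma^{-\lambda/2})$. This function is continuous on tuples of positive definite states. If $\rho_y\succeq\varepsilon I$, choosing each $\tau_j$ to project onto a lowest eigenvector of $\sigma_j$ gives
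$$g(\sigma)\ge\varepsilon\prod_j\|\sigma_j^{-1}\|_\infty^{\lambda_j}.$$
So $g$ has compact sublevel sets and attains its minimum $G=G_\lambda(\rho)>0$ at some $\sigma$.

Put $R_y=\sigma^{-\lambda/2}\rho_y\sigma^{-\lambda/2}$. Let $\mathcal A$ be the compact set of pairs $(y,\tau)$ with $\operatorname{tr}[R_y\tau^\lambda]=G$.

*Step 2: $\sigma$ is in the convex hull of the tuples $\tau$ that occur in $\mathcal A$.* Suppose not. Strict separation gives Hermitian operators $H_j$ and $c>0$ with
$$\Delta(\tau):=\sum_j\operatorname{tr}[H_j(\tau_j-\sigma_j)]\ge2c\quad\text{on }\mathcal A.$$
Define $n_j(t,\tau_j)=\|e^{tH_j}\tau_j^{\lambda_j}e^{tH_j}\|_{1/\lambda_j}$, and define $\sigma_j(t)$ by
$$\sigma_j(t)^{\lambda_j}=\sigma_j^{\lambda_j/2}e^{2tH_j}\sigma_j^{\lambda_j/2}\big/n_j(t,\sigma_j).$$
Since $\|XX^*\|_p=\|X^*X\|_p$, each $\sigma_j(t)$ is a positive definite state. The same identity shows that, for any tuple $\sigma'$ of positive definite states,
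$$g(\sigma')=\max_y\ \max_{A_j\succeq0,\ A_j\ne0}\ \frac{\operatorname{tr}[\rho_y\bigotimes_jA_j]}{\prod_j\|A_j^{1/2}(\sigma'_j)^{\lambda_j}A_j^{1/2}\|_{1/\lambda_j}} .$$
Up to scale, every $A_j$ equals $\sigma_j^{-\lambda_j/2}\tau_j^{\lambda_j}\sigma_j^{-\lambda_j/2}$ for some state $\tau_j$. Substituting this with $\sigma'=\sigma(t)$ yields
$$g(\sigma(t))=\max_{y,\tau}\ \operatorname{tr}[R_y\tau^\lambda]\prod_j\frac{n_j(t,\sigma_j)}{n_j(t,\tau_j)}.$$

Since $\sigma_j\succ0$, Taylor expansion gives $n_j(t,\sigma_j)=1+2t\operatorname{tr}[H_j\sigma_j]+O(t^2)$. By (B1),
$$n_j(t,\tau_j)\ge\operatorname{tr}\big[\tau_j^{1-\lambda_j}e^{tH_j}\tau_j^{\lambda_j}e^{tH_j}\big]=1+2t\operatorname{tr}[H_j\tau_j]+O(t^2),$$
uniformly in $\tau_j$. Consequently,
$$g(\sigma(t))\le\max_{y,\tau}\ \operatorname{tr}[R_y\tau^\lambda]\big(1-2t\Delta(\tau)+O(t^2)\big).$$
Where $\Delta(\tau)>c$, the expression is at most $G(1-ct)$ for small $t>0$. The set where $\Delta(\tau)\le c$ is compact and disjoint from $\mathcal A$, so there $\operatorname{tr}[R_y\tau^\lambda]\le G-c'$ for some $c'>0$. Thus $g(\sigma(t))<G$ for small $t>0$, a contradiction.

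*Step 3: grouping by secret.* Write $\sigma=\sum_k\mu_k\tau^{(k)}$ as a convex combination with $(y_k,\tau^{(k)})\in\mathcal A$. Let $Q(y)=\sum_{k:y_k=y}\mu_k$. If $Q(y)>0$, let $\tau_y$ be the weighted average of the corresponding tuples. Then $\operatorname{tr}[R_y\tau_y^\lambda]\ge G$ by (B3). If $Q(y)=0$, choose $\tau_y$ arbitrarily. ∎

**Proof of Lemma 6.** First suppose all $\rho_y\succ0$, and take $Q,\tau,\sigma$ from Lemma 5. Put $\Sigma_j=\sigma_j^{\otimes n}$. For $\mathbf y\in[K]^n$, put $Q(\mathbf y)=\prod_iQ(y_i)$ and $\tau_{j,\mathbf y}=\bigotimes_i\tau_{j,y_i}$. Let $\mathcal P_j$ be the pinching onto the eigenspaces of $\Sigma_j$, of which there are at most $(n+1)^d$. Define
$$M_{j,\mathbf y}=Q(\mathbf y)\,\Sigma_j^{-1/2}\,\mathcal P_j(\tau_{j,\mathbf y})\,\Sigma_j^{-1/2}.$$
These operators form a POVM, because $\sum_{\mathbf y}Q(\mathbf y)\tau_{j,\mathbf y}=\Sigma_j$. The pinched operator commutes with $\Sigma_j$, so (B4) gives
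$$M_{j,\mathbf y}^{\lambda_j}=Q(\mathbf y)^{\lambda_j}\,\Sigma_j^{-\lambda_j/2}\mathcal P_j(\tau_{j,\mathbf y})^{\lambda_j}\Sigma_j^{-\lambda_j/2}\succeq\Big(\frac{Q(\mathbf y)}{(n+1)^d}\Big)^{\lambda_j}\Sigma_j^{-\lambda_j/2}\tau_{j,\mathbf y}^{\lambda_j}\Sigma_j^{-\lambda_j/2}.$$
Take the tensor product over $j$ and use $\sum_j\lambda_j=1$. The sum over $\mathbf y$ then factorizes:
$$F_\lambda(\rho^{\otimes n},M)\ge(n+1)^{-d}\Big(\sum_yQ(y)\operatorname{tr}\big[\rho_y\sigma^{-\lambda/2}\tau_y^\lambda\sigma^{-\lambda/2}\big]\Big)^n\ge(n+1)^{-d}G_\lambda(\rho)^n.$$

Neither this argument nor Lemma 5 uses normalization. For general $\rho$, apply the result to $(\rho_y+\varepsilon I)_y$, whose $G_\lambda$ is at least $G_\lambda(\rho)$. For fixed $n$, the quantity $\max_MF_\lambda$ is continuous in $\varepsilon$, so we may let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** Lemmas 2 and 4 give $\omega_{\rm ns}(\rho^{\otimes n})\le G_\lambda(\rho)^n$ for every $\lambda$. This proves the upper bound.

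The sequence $\omega_{\rm loc}(\rho^{\otimes n})$ is supermultiplicative and at least $K^{-n}$. By Fekete's lemma, its $n$th root has a limit $\ell$. It remains to show that $\ell\ge\gamma$.

*Step 1: one soft strategy for all $\lambda$.* Fix $n$. The function $F_\lambda(\rho^{\otimes n},M)$ is continuous in $M$, and it is concave in $M$ by (B3). It is convex in $\lambda$, since it is a nonnegative combination of functions $\prod_jm_j^{\lambda_j}$ with $m_j\ge0$. By (B5) and Lemma 6, a single $M$ has $F_\lambda\ge(n+1)^{-d}\gamma^n$ for all $\lambda$.

Replace each $M_{j,\mathbf y}$ by $\frac12(M_{j,\mathbf y}+K^{-n}I)$. The new soft strategy is positive definite and satisfies
$$F_\lambda(\rho^{\otimes n},M)\ge\tfrac12(n+1)^{-d}\gamma^n\qquad\text{for all }\lambda\in\Lambda.\tag{3}$$

*Step 2: from geometric means to the minimum.* For each $\mathbf y$, fix a product eigenbasis of $M_{1,\mathbf y},\dots,M_{r,\mathbf y}$. Let $u=(\mathbf y,e)$ range over secrets and vectors of the corresponding basis. Let $\pi(u)=\langle e|\rho_{\mathbf y}|e\rangle$, where $\rho_{\mathbf y}=\bigotimes_i\rho_{y_i}$. Then $\pi$ is a probability distribution. Let $m_j(u)>0$ be the eigenvalue of $M_{j,\mathbf y}$ on $e$.

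For independent $u_1,\dots,u_k\sim\pi$,
$$F_\lambda(\rho^{\otimes n},M)=\mathbb E\prod_jm_j(u_1)^{\lambda_j},\qquad S(\rho^{\otimes nk},M^{\otimes k})=\mathbb E\min_j\prod_{i=1}^km_j(u_i).$$
Restrict the last expectation to one type class and use (B6). With $\pi'$ ranging over distributions on the support of $\pi$,
$$\begin{aligned}\liminf_{k\to\infty}\frac1k\log S(\rho^{\otimes nk},M^{\otimes k})&\ge\max_{\pi'}\min_{\lambda\in\Lambda}\Big[\sum_j\lambda_j\,\mathbb E_{\pi'}\log m_j-D(\pi'\|\pi)\Big]\\&=\min_{\lambda\in\Lambda}\log F_\lambda(\rho^{\otimes n},M).\end{aligned}$$
The equality uses (B5) and the identity $\max_{\pi'}[\mathbb E_{\pi'}f-D(\pi'\|\pi)]=\log\mathbb E_\pi e^f$.

*Step 3: rounding.* Apply Lemma 3 to $\rho^{\otimes nk}$ and $M^{\otimes k}$. The loss $4r$ does not depend on $k$, so (3) gives
$$\ell\ge\gamma\,\big(2(n+1)^d\big)^{-1/n}.$$
Let $n\to\infty$. ∎

**Proof of Theorem 3.** Let $\lambda=(1/r,\dots,1/r)$. By Lemmas 2 and 4, it suffices to show that $G_\lambda(\rho)\le\omega_{\rm loc}(\rho)^{1/r}$. The quantity $G_\lambda$ is monotone and homogeneous in $\rho$, and $\omega_{\rm loc}$ is continuous. By adding $\varepsilon I$ and renormalizing, we may therefore assume all $\rho_y\succ0$.

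Take $Q,\tau,\sigma$ from Lemma 5. Put $A_{j,y}=Q(y)\tau_{j,y}$, so that $\sum_yA_{j,y}=\sigma_j$. In this proof, complex powers of $A_{j,y}$ are taken on its support and vanish on its kernel. The function
$$f(z)=\sum_y\operatorname{tr}\Big[\rho_y\bigotimes_j\sigma_j^{-z/2}A_{j,y}^z\sigma_j^{-z/2}\Big]$$
is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Lemma 5 says that $f(1/r)\ge G_\lambda(\rho)$.

On the line $\operatorname{Re}z=0$, every tensor factor is a contraction, so $|f(z)|\le1$.

For $z=1+it$, put $C^\pm_{j,y}=A_{j,y}^{1/2}\sigma_j^{-(1\pm it)/2}$. The $j$th tensor factor equals $(C^-_{j,y})^*A_{j,y}^{it}\,C^+_{j,y}$, and $A_{j,y}^{it}$ is a contraction. For either sign, the operators $M^\pm_{j,y}=(C^\pm_{j,y})^*C^\pm_{j,y}$ sum over $y$ to $I$, so they define a local strategy. Cauchy–Schwarz gives
$$|f(1+it)|\le\Big(\sum_y\operatorname{tr}\Big[\rho_y\bigotimes_jM^-_{j,y}\Big]\Big)^{1/2}\Big(\sum_y\operatorname{tr}\Big[\rho_y\bigotimes_jM^+_{j,y}\Big]\Big)^{1/2}\le\omega_{\rm loc}(\rho).$$
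Hadamard's three-lines theorem now gives $f(1/r)\le\omega_{\rm loc}(\rho)^{1/r}$. The equality case is in §4.1. ∎

**Proof of Corollary 1.** By Lemma 1 and Theorem 2, $\gamma=\lim_n\mathrm{LP}(P^n)^{1/n}$. The proof of Lemma 1 shows that
$$\mathrm{LP}(P^n)=\max_h\ \mathbb E\min_jh(j,\mathbf X_j)_{\mathbf Y}.$$
Fix a joint type $P'$, and let $e(P')=D(P'\|P)+\max_jH_{P'}(Y\mid X_j)$.

Given this type and $\mathbf X_j$, the sequence $\mathbf Y$ is uniform on a conditional type class. The conditional mean of $h(j,\mathbf X_j)_{\mathbf Y}$ is thus at most the reciprocal of that class's size. This holds for every $j$, so by (B6) the type contributes at most $e^{-ne(P')+O(\log n)}$.

Conversely, let $h(j,\cdot)$ be the $n$-fold product of $P'_{Y\mid X_j}$. Then this type contributes at least $e^{-ne(P')-O(\log n)}$. There are polynomially many types, they become dense as $n$ grows, and $e$ is continuous. The formula follows. ∎

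**Proof of Corollary 2.** Lemmas 4 and 6 give $G_\lambda(\rho)=\lim_n\big(\max_MF_\lambda(\rho^{\otimes n},M)\big)^{1/n}$. For each $n$, the maximum is convex in $\lambda$ and invariant under permuting the players. It is therefore minimized at the uniform $\lambda$, and so is $G_\lambda$.

For this $\lambda$ and $\alpha=r/(r-1)$, (B1) gives $\nu_\lambda(\bigotimes_jR_j)=\prod_j\|R_j\|_\alpha$. Hence
$$\gamma=\frac1K\inf_{\sigma_1,\dots,\sigma_r}\max_y\ \exp\Big(\frac1r\sum_j\widetilde D_\alpha(\varphi_y\|\sigma_j)\Big).$$
By (B7), replacing every $\sigma_j$ by their average does not increase the objective. ∎

## B Standard results

All operators below are positive semidefinite and act on finite-dimensional spaces.

**(B1) Hölder's inequality.** If $1/p+1/q=1$, then $\operatorname{tr}[AB]\le\|A\|_p\|B\|_q$. For $1<p<\infty$ and $A,B\ne0$, equality holds exactly when $A^p$ is proportional to $B^q$.

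**(B2) Araki–Lieb–Thirring inequality [3].** For $p\ge1$, we have $\operatorname{tr}(B^{1/2}AB^{1/2})^p\le\operatorname{tr}[A^pB^p]$.

**(B3) Ando's concavity theorem [2].** For $\lambda\in\Lambda$, the map $(A_1,\dots,A_r)\mapsto\bigotimes_jA_j^{\lambda_j}$ is jointly operator concave.

**(B4) Pinching [17] and monotonicity.** If orthogonal projectors $P_1,\dots,P_m$ sum to $I$, then the pinching $\sum_iP_iAP_i$ dominates $A/m$. If $A\succeq B$ and $0\le s\le1$, then $A^s\succeq B^s$.

**(B5) Minimax theorem [14].** Let $U$ be compact and convex, and let $V$ be convex. Suppose $f:U\times V\to\mathbb R$ is continuous and concave in its first argument and convex in its second. Then $\max_u\inf_vf=\inf_v\max_uf$.

**(B6) Method of types [9].** Over a fixed finite alphabet, sequences of length $n$ have polynomially many types. A type $P'$ supported within the support of $P$ has probability $e^{-nD(P'\|P)+O(\log n)}$ under $P^n$. Its conditional type classes of $Y$ given $X$ have size $e^{nH_{P'}(Y\mid X)+O(\log n)}$.

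**(B7) Convexity of the sandwiched divergence [22].** For $\alpha>1$, the map $\sigma\mapsto\widetilde D_\alpha(\varphi\|\sigma)$ is convex.
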